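# Where not to add an edge: a threshold between one and two index nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly connected Friedkin–Johnsen networks with two stubborn agents. An edge modification is *futile* if no choice of weights lets it raise the influence centrality of the first agent. Shrinate and Tripathy gave sufficient conditions for futility in networks with one index node, that is, a node common to all loops other than self-loops. We show that this assumption marks a threshold. With one index node, futility has a Helly-type property. Any set of candidate agents contains a shortlist of at most 14 that offers a non-futile modification at an outside receiver whenever the whole set does. With two index nodes, no such bound exists, and every 0/1 matrix occurs as a table of futile modifications. We deduce unconditional bounds for rules that recognise all futile modifications from labels attached to the $n$ nodes. With one index node, $\Omega(\log^2 n)$ bits per node are necessary and $O(n^{13/14}\log^2 n)$ suffice. With two, $\Omega(\sqrt n)$ are necessary. With three, the optimal length is $\Theta(n)$.

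## I. INTRODUCTION

A platform that recommends a new contact usually knows who follows whom, but not how much each user trusts each contact. It is therefore useful to know which recommendations can be discarded from the topology alone. In the Friedkin–Johnsen (FJ) model [2], the question is which edge modifications can never raise the influence centrality [3] of a given stubborn agent.

Shrinate and Tripathy [1] study this question for two stubborn agents, in networks whose loops share an *index node*. They sort the nodes into regions and read the effect of a modification from the positions of its nodes. Once the index node is fixed, their tests use two bits per node, recording which sources have a direct path to it. They leave some regions unclassified and propose an extension to wider classes of networks. We ask how far such a classification can go.

*Relevant literature:* The study of the two-way competition is continued in [4]. Comparing absorption probabilities for all weights is known in verification as the *never-worse relation*. Le Roux and Pérez [5] relate it to two disjoint paths and deduce from [7] that it is coNP-complete. Lemma 2 below is essentially their criterion. Engelen, Pérez and Rao [6] compute the associated equivalence classes of a Markov chain in polynomial time. For acyclic digraphs, Thomassen [8] describes the obstructions to two disjoint paths in terms of planarity. That picture guided our proof of Theorem 1, although the proof does not use it.

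These results do not say which patterns of answers a network with few index nodes can produce. Computational hardness is not the obstacle there. For a fixed number of index nodes, one can split them and apply the polynomial-time algorithm of [7] for acyclic digraphs.

Our contributions, all for strongly connected networks with two stubborn agents, are as follows:

- With one index node, we prove that the Helly number of futility is at most 14, whatever the size of the network. An example shows that it can be 4.
- With two index nodes, we realise every 0/1 matrix as a table of futile modifications. With three, linearly many nodes suffice.
- We bound the information that a classification must store at each node. Even in the class of [1], $O(\log n)$ bits are not enough. With three index nodes, listing all the answers is optimal up to a constant factor.

Sec. II collects the preliminaries and Sec. III states the problem. Sec. IV reduces it to disjoint paths. Sec. V presents the results, Sec. VI gives an example and Sec. VII concludes. The theorems are proved in the appendices.

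## II. PRELIMINARIES

### A. Graphs and index nodes

A network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ nodes. An edge $(j,i)$ means that $i$ listens to $j$. Paths are directed, repeat no node, and may consist of a single node. Two paths *meet* if they share a node, and otherwise they are *disjoint*, or *avoid* each other. The part of a path $R$ from $x$ to $y$ is $R[x,y]$, and juxtaposition denotes concatenation.

We say that $\mathcal G$ has *$k$ index nodes* if some set of at most $k$ nodes meets every loop other than the self-loops. The case $k=1$ is Assumption 1 of [1].

### B. FJ model

Throughout, $\mathcal G$ is strongly connected and the opinions obey
$$\mathbf x(\tau+1)=(I-\beta)W\mathbf x(\tau)+\beta\,\mathbf x(0).$$
The matrix $W$ is row-stochastic, with $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$. The matrix $\beta$ is diagonal, with entries in $(0,1)$ at two stubborn agents $s_1,s_2$ and zero elsewhere. The final opinions are $P\mathbf x(0)$, where $P=(I-(I-\beta)W)^{-1}\beta$. The influence centrality is $\mathbf c=P^T\mathbf 1/n$, and $c_{s_1}+c_{s_2}=1$.

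### C. Combinatorial tools

Besides Menger's theorem and the forest formula in Sec. IV, we use three published results.

- **Sauer–Shelah lemma [12].** A 0/1 matrix with $p$ columns and more than $\sum_{i\le r}\binom pi$ distinct rows has $r+1$ columns on which all $2^{r+1}$ patterns occur.
- **Chazelle–Welzl [13].** Fix $r>1$ and a family of subsets of an $n$-set. Suppose that any $t$ members cut the ground set into $O(t^r)$ cells. Then the ground set can be ordered so that every member is a union of $O(n^{1-1/r}\log n)$ intervals.
- **Spinrad [14].** A 0/1 matrix is *$\Gamma$-free* if $M_{ij}=M_{ij'}=M_{i'j}=1$, with $i<i'$ and $j<j'$, implies $M_{i'j'}=1$. There are $2^{\Theta(p\log^2p)}$ such matrices of size $p\times p$.

## III. PROBLEM STATEMENT

Let $a,b,d$ be distinct nodes with $(d,b)\in\mathcal E$. Following [1], the *edge modification* $(a,b,d)$ moves a weight $\theta\in(0,w_{bd})$ from the edge $(d,b)$ to the edge $(a,b)$, which is created if necessary.

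**Definition 1.** The modification $(a,b,d)$ is *futile* if it does not increase $c_{s_1}$ for any admissible $W$, $\beta$ and $\theta$.

**Definition 2.** Take nodes $a_1,\dots,a_q$ and edges $(d_1,b_1),\dots,(d_p,b_p)$ that are not self-loops and have no end among the $a_i$. Their *table* is the $q\times p$ matrix whose entry $(i,j)$ is 1 if $(a_i,b_j,d_j)$ is futile and 0 otherwise.

The next definition describes classification by regions in a general form.

**Definition 3.** An *$\ell$-bit rule* for a class of $n$-node networks gives an $\ell$-bit label to each node of each network. A decoder, common to the class, sees the labels of $a,b,d$ and either certifies $(a,b,d)$ or abstains. It may certify only futile modifications. The rule is *complete* if it certifies all of them.

The labels may depend on the whole topology, and computation time is unrestricted. For example, $O(\log n)$ bits can hold a node's region, its level, and the names of a bounded number of nodes that separate it from the stubborn agents. Let $\ell_k(n)$ be the least length of a complete rule for networks with $k$ index nodes.

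Our objectives are to find the least $k$ for which all tables occur, and to bound $\ell_k(n)$.

## IV. INFLUENCE AND DISJOINT PATHS

Let $\mathbf u\in[0,1]^n$ be the unique solution of
$$u_{s_1}=1,\qquad u_{s_2}=0,\qquad u_i=\sum_j w_{ij}u_j\quad(i\ne s_1,s_2).$$

**Lemma 1.** The change of $c_{s_1}$ under $(a,b,d)$ has the sign of $u_a-u_d$.

*Proof.* Let $\mathbf h$ and $\tilde{\mathbf h}$ be column $s_1$ of $P$ before and after the modification. Let $\tilde W$ be the new weight matrix and $\mathbf e_b$ the $b$th unit vector. Subtracting the two steady-state equations gives
$$\tilde{\mathbf h}-\mathbf h=\theta(1-\beta_b)(h_a-h_d)\,\big(I-(I-\beta)\tilde W\big)^{-1}\mathbf e_b .$$
The inverse is a Neumann series, so it is entrywise at least $I$. Hence the change of $c_{s_1}$ has the sign of $h_a-h_d$.

Away from $s_1,s_2$, the vector $\mathbf h$ satisfies the same averaging equations as $\mathbf u$. Therefore $\mathbf h=h_{s_2}\mathbf 1+(h_{s_1}-h_{s_2})\mathbf u$. The maximum of $\mathbf h$ is positive. It is not attained at $s_2$, because $h_{s_2}=(1-\beta_{s_2})(W\mathbf h)_{s_2}$. Thus $h_{s_1}>h_{s_2}$. ∎

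Call an ordered pair $(a,d)$ *linked* if there are disjoint paths $s_1\to a$ and $s_2\to d$.

**Lemma 2** (cf. [5])**.** The modification $(a,b,d)$ is futile if and only if $(a,d)$ is not linked.

*Proof.* A *forest* chooses one incoming edge at each non-stubborn node without forming a loop. It consists of two trees, rooted at $s_1$ and $s_2$. Draw a forest with probability proportional to the product of its edge weights. The forest formula [11, Ch. 6, §3] states that $u_v$ is the probability that $v$ lies in the tree of $s_1$.

If $(a,d)$ is not linked, then $d$ lies in that tree whenever $a$ does, so $u_a\le u_d$. If $(a,d)$ is linked, extend the two paths to a forest and let the weights of its edges tend to 1. Then $u_a\to1$ and $u_d\to0$. Lemma 1 completes the proof. ∎

## V. IMPACT OF THE NUMBER OF INDEX NODES

Call a family of pairs $(a_i,d_i)$ *exclusive* if $(a_i,d_j)$ is linked exactly when $i=j$. Our first result concerns the class of networks studied in [1]. It does not require the modified network to stay in that class.

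**Theorem 1.** Let $\mathcal G$ have one index node.

1. Every exclusive family has at most 14 pairs.
2. Every set $A\subseteq\mathcal V$ has a subset $A_0$ of at most 14 nodes with the following property. For every edge $(d,b)$ with $b\notin A$, if some modification $(a,b,d)$ with $a\in A$ is not futile, then some modification $(a,b,d)$ with $a\in A_0$ is not futile.
3. A table with $p$ columns has at most $\sum_{i\le14}\binom pi$ distinct rows.

The proof is given in Appendix A.

**Remark 1.** One shortlist $A_0$ serves all the edges simultaneously. Part 3 says that, relative to any $p$ edges, the candidate agents fall into polynomially many regions, however large the network is.

A second index node removes every restriction on tables.

**Theorem 2.** Every 0/1 matrix $M$ of size $q\times p$ is a table of

1. a network with two index nodes and $\binom p2+4p+q+5$ nodes, and
2. a network with three index nodes and $6p+q+8$ nodes.

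In both networks, each modification in the table adds a new edge and preserves the index nodes.

The proof is given in Appendix B.

**Remark 2.** Let $M$ be square, with zeros exactly on its diagonal. Then the shortlist must contain all $p$ candidates. If $M$ instead lists all possible rows, there are $2^p$ regions. So all three parts of Theorem 1 fail for two index nodes, whatever constant replaces 14.

We next turn these results into bounds on rules.

**Theorem 3.** The optimal label lengths satisfy
$$\ell_1(n)=\Omega(\log^2n),\qquad \ell_1(n)=O(n^{13/14}\log^2n),$$
$$\ell_2(n)=\Omega(\sqrt n),\qquad \ell_k(n)=\Theta(n)\quad(k\ge3).$$
Moreover, take any $\ell$-bit rule, complete or not, for networks with three index nodes and $n=7p+8$ nodes. Some such network has a table with at least $p^2/2$ futile modifications, of which the rule certifies at most $(2p+1)\ell+1$.

The proof is given in Appendix C.

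**Remark 3.** The lower bound on $\ell_1$ uses only modifications that are permissible in the sense of Assumption 2 of [1]. Hence no refinement into polynomially many regions, with a decoder common to all $n$-node networks, completes that classification. With three index nodes, any rule with $o(n)$ bits misses almost all the futile modifications of some table.

## VI. AN ILLUSTRATIVE EXAMPLE

We show that 14 cannot be replaced by 3 in Theorem 1. For $i\in\mathbb Z_4$, take nodes $m_i,a_i,d_i$ and the edges
$$m_i\to a_i\to m_{i+1},\qquad m_i\to d_i\to m_{i+1},\qquad s_1\to d_i,\qquad s_2\to a_i .$$
Add $m_0\to s_1$ and $m_0\to s_2$. The network is strongly connected, and every loop contains $m_0$.

Consider disjoint paths $s_1\to a_i$ and $s_2\to d_j$. They contain $m_i$ and $m_j$ respectively, so $j\ne i$. If $j=i+1$, the second path must avoid $a_i$, so it uses $d_i$ and hence $m_i$, which is impossible. If $j=i-1$, the first path must avoid $d_j$, so it uses $a_j$ and hence $m_j$, which is also impossible. For $j=i+2$, the paths
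$$s_1\to d_{i-1}\to m_i\to a_i,\qquad s_2\to a_{i+1}\to m_{i+2}\to d_{i+2}$$
are disjoint.

Thus the four pairs $(a_i,d_{i+2})$ are exclusive. Weight taken from the edge $(d_j,m_{j+1})$ can benefit $s_1$ if it is given to $a_{j+2}$, and cannot if it is given to any other $a_i$.

## VII. CONCLUSIONS

The single-index-node assumption of [1] has a structural meaning. Under it, futile modifications obey a Helly-type theorem. With one more index node, their tables are arbitrary. With two more, a complete rule needs labels of linear length.

Three gaps remain. The best constant in Theorem 1 lies between 4 and 14. The bounds on $\ell_1(n)$ are far apart. We also do not know whether $\ell_2(n)$ is linear.

## APPENDIX A

Delete the self-loops and the edges entering $s_1$ or $s_2$, and call the result $\mathcal H$. This does not change which pairs are linked. Let $m$ be the index node, and fix an exclusive family.

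**Lemma 3.** At most two pairs of the family are linked within any one acyclic subgraph of $\mathcal H$.

*Proof.* Suppose that $R_i:s_1\to a_i$ and $B_i:s_2\to d_i$ are disjoint paths in such a subgraph, for $i=1,2,3$. The paths $R_i$ and $B_j$ meet whenever $i\ne j$. Let $z$ be the last of all these meeting nodes in a topological order, say $z\in R_1\cap B_2$. Let $v$ be the last node of $R_1[s_1,z]$ on $R_3\cup B_3$.

If $v\in R_3$, then $R_3[s_1,v]R_1[v,a_1]$ avoids $B_3$. If $v\in B_3$, then $B_3[s_2,v]R_1[v,z]B_2[z,d_2]$ avoids $R_3$. Both cases contradict exclusivity. ∎

**Lemma 4.** Let $m\ne s_1,s_2$. Let $K$ be the set of indices $i$ such that $(a_i,d_i)$ is not linked in $\mathcal H-m$, but is linked in $\mathcal H$ with $m$ on the path from $s_2$. Then $|K|\le6$.

*Proof.* **Set-up.** Split $m$ into a source $m^+$ and a sink $m^-$, which makes the graph acyclic. For $i\in K$, attach a new private sink to $a_i$ and another to $d_i$, using $m^+$ if $d_i=m$. From now on $a_i$ and $d_i$ denote these sinks, and $A$ and $D$ denote the two sets of them.

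Subdivide edges so that the nodes lie on levels and each edge raises the level by one. Put $s_1,s_2,m^+$ on the first level, and $A$, $D$, $m^-$ on the last. For each $i\in K$ there are paths
$$R_i:s_1\to a_i,\qquad B_i:s_2\to m^-,\qquad C_i:m^+\to d_i$$
such that $R_i$ avoids $B_i$ and $C_i$. Write $R_i(h)$ and $C_i(h)$ for the nodes on level $h$. Exclusivity and the definition of $K$ give two facts.

- **(F0)** Every path from $s_1$ to $A$ meets every path from $s_2$ to $D$.
- **(F1)** If $i\ne j$ and a path $s_1\to a_i$ avoids some path $m^+\to d_j$, then it meets every path $s_2\to m^-$.

Let $U$ be the set of nodes from which $D$ is reachable. It contains every $C_i$, and a path that leaves $U$ never returns. By (F1), $R_i$ meets $C_j$ for $i\neq j$.

Call $i$ *open* if $B_i$ has a node outside $U$ from which $A$ is reachable. For open $i$, following $B_i$ to that node and continuing to $A$ gives a path $B_i^*$ with $B_i^*\cap U=B_i\cap U$.

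**Step 1: at most two indices are not open.** Let $J\subseteq K$ with $|J|\ge3$. Among the nodes of $U$ on the paths $R_i$, $i\in J$, choose a node $z$ of highest level. Say $z\in R_t$ with $t\in J$. Choose a path from $z$ to some $d_j\in D$, and put
$$J'=J\setminus\{t,j\}.$$

Fix $k\in J'$. Let $\gamma$ be the last node of $R_t[s_1,z]$ on $R_k$. Let $E$ be $R_t[\gamma,z]$ followed by the chosen path to $d_j$. By the choices of $z$ and $\gamma$,
$$E\subseteq U,\qquad E\cap R_k=\{\gamma\},\qquad E\cap R_t=R_t[\gamma,z].$$

*The paths $B_t$, $B_k$ and $C_k$ avoid $E$.* Indeed, if $B_t$ or $B_k$ met $E$, it could continue along $E$ to $d_j$ while avoiding $R_t$ or $R_k$ respectively, contrary to (F0). If $C_k$ met $E$, we would obtain a path $m^+\to d_j$ avoiding $R_k$. Since $k\ne j$ and $R_k$ avoids $B_k$, this contradicts (F1).

The path $R_t[\gamma,a_t]$ lies on $E$ up to $z$, and outside $U$ afterwards. Hence
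$$R_t[\gamma,a_t]\ \text{ avoids }\ C_k. \tag{1}$$
Define
$$R_{kt}=R_k[s_1,\gamma]\,R_t[\gamma,a_t],\qquad R_{tk}=R_t[s_1,\gamma]\,R_k[\gamma,a_k].$$
By (1) and (F1), $R_{kt}$ meets every path $s_2\to m^-$. In particular it meets $B_k$, and it can do so only on $R_t$ after $z$. So $k$ is open.

Thus any three indices include an open one, which proves the claim.

In Steps 2 and 3 we keep this notation and assume that all indices in $J$ are open.

**Step 2: $C_t$ meets $R_k$ after $\gamma$.** Suppose not. Then $R_{tk}$ avoids $C_t$, so by (F1) it too meets every path $s_2\to m^-$. The facts that we now use are symmetric in $t$ and $k$:

- both $R_{kt}$ and $R_{tk}$ meet every path $s_2\to m^-$;
- both $B_t$ and $B_k$ avoid $E$;
- both indices are open.

Since $B_t$ meets $R_{kt}$, it meets $R_k[s_1,\gamma]$. Let $x$ be the last such node. Likewise, let $y$ be the last node of $B_k$ on $R_t[s_1,\gamma]$. By symmetry, assume that the level of $y$ is at most that of $x$.

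Let $R$ follow $R_t$ from $s_1$ to $y$, and then $B_k^*$ to $A$. This is possible because $y\in B_k\cap U$. Let
$$B=B_t[s_2,x]\,R_k[x,\gamma]\,E .$$
By (F0), $R$ and $B$ meet at some node $v$. Up to the level of $y$ they coincide with the disjoint paths $R_t$ and $B_t$, so $v$ comes after $y$. Since $B\subseteq U$, we have $v\in B_k$. Since $B_k$ avoids $R_k$ and $E$, we have $v\in B_t[s_2,x]$.

Now consider $B_t[s_2,v]B_k[v,m^-]$. Its first part avoids $R_{tk}$, which coincides with $R_t$ on those levels. Its second part avoids $R_k$, and it avoids $R_t[s_1,\gamma]$ by the choice of $y$. So this path avoids $R_{tk}$, a contradiction.

We may therefore choose $w_k\in C_t\cap R_k$ after $\gamma$. As $w_k\in U$,
$$\operatorname{level}(\gamma)<\operatorname{level}(w_k)\le\operatorname{level}(z). \tag{2}$$

**Step 3: a common gate.** Say that $i$ is *engaged* on level $h$ if there are two disjoint paths from $\{s_1,s_2\}$ to $\{R_i(h),C_i(h)\}$. Such paths extend disjointly along $R_i$ and $C_i$. Hence $i$ stays engaged on all higher levels. Also, by (F0), it is the path from $s_1$ that ends at $C_i(h)$.

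If $i$ is not engaged on level $h$, Menger's theorem gives a node on every path from $\{s_1,s_2\}$ to $\{R_i(h),C_i(h)\}$. Call it a *gate* of $i$ for level $h$. A gate lies on $R_i$, and therefore on neither $B_i$ nor $C_i$. It follows that it lies on every path from $\{s_1,s_2\}$ to a node of $C_i$ of level at most $h$.

*(a) For each $k\in J'$, the index $t$ is not engaged on the level of $w_k$.*

Otherwise there are disjoint paths from $s_1$ to $w_k$ and from $s_2$ to the node of $R_t$ on the same level. By (2), the latter node lies on $E$ after $\gamma$. Extending the two paths along $R_k$ and $E$ contradicts (F0). This proves (a).

Let $g$ be a gate of $t$ for the highest of the levels of the nodes $w_k$, $k\in J'$. Then $g$ lies on $R_k[s_1,w_k]$ for every $k\in J'$, and in particular $g\in U$. Since $g$ also lies on $R_t[s_1,z]$, it comes no later than the node $\gamma$ belonging to any $k\in J'$.

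*(b) Every $k\in J'$ is engaged on the level of $g$.*

Suppose not, and let $f$ be a gate of $k$ for that level. It lies on every path from $\{s_1,s_2\}$ to $g$, so it lies on both $R_k$ and $R_t$. The path $B_t$ contains neither $f$ nor $g$. We obtain three facts.

- $B_t$ avoids $R_k[g,\gamma]$, since otherwise $s_2$ reaches $w_k$ without passing through $g$.
- $B_t$ avoids $R_k[f,g]$, since otherwise $s_2$ reaches $g$ without passing through $f$.
- $C_k$ avoids $R_t[s_1,f]$, since otherwise $s_1$ reaches $C_k$ before passing through $f$.

Together with (1), they show that
$$R_t[s_1,f]\,R_k[f,\gamma]\,R_t[\gamma,a_t]$$
avoids both $B_t$ and $C_k$. This contradicts (F1) and proves (b).

**Step 4: at most four indices are open.** Suppose that $J$ consists of five open indices, and construct $J'$ and $g$ as above. Then $|J'|\ge3$, so the construction can be repeated with $J'$ in place of $J$. This gives indices $\hat t,\hat k\in J'$ and nodes $\hat z,\hat\gamma,\hat w$ in the roles of $t,k$ and $z,\gamma,w_k$.

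The node $g$ belongs to $U\cap R_{\hat t}\cap R_{\hat k}$. It therefore comes no later than $\hat z$, and hence no later than $\hat\gamma$. By (2), $\hat w$ has a higher level than $g$. By (b) for $J$, the index $\hat t$ is engaged on the level of $g$, and so on the level of $\hat w$. This contradicts (a) for $J'$.

Steps 1 and 4 give $|K|\le6$. ∎

**Proof of Theorem 1.** If $m$ is stubborn, then $\mathcal H$ is acyclic and Lemma 3 gives part 1. Otherwise, Lemma 3 shows that at most two pairs are linked in $\mathcal H-m$. Of the remaining pairs, at most six are linked with $m$ on the path from $s_2$, by Lemma 4. Exchanging $s_1$ with $s_2$ and each $a_i$ with $d_i$, at most six are linked with $m$ on the path from $s_1$. The total is at most 14.

For part 2, put $N_a=\{d:(a,d)\text{ is linked}\}$. Choose a minimal $A_0\subseteq A$ with $\bigcup_{a\in A_0}N_a=\bigcup_{a\in A}N_a$. By minimality, each $N_a$ with $a\in A_0$ has an element that lies in none of the others. These pairs are exclusive, so $|A_0|\le14$. Lemma 2 gives the stated property.

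For part 3, a table with more rows would show all patterns on some 15 columns. The patterns with a single zero would give an exclusive family of size 15. ∎

## APPENDIX B

The two networks of Theorem 2 have the same frame and different cores.

**Frame.** Take $s_1$, $s_2$ and three paths
$$e_1\to\dots\to e_{p+1},\qquad y_1\to\dots\to y_{p+1},\qquad z_1\to\dots\to z_{p+1}.$$
Add the edges $s_1\to z_1$, $y_{p+1}\to e_1$ and $e_1\to s_2$. For $1\le i\le p$, add a node $o_i$ and the edges
$$z_i\to y_{i+1},\qquad e_{i+1}\to y_i,\qquad o_i\to s_1 .$$
For each row $h$ of $M$, add a node $a_h$ with $s_2\to a_h\to s_1$. Add $o_i\to a_h$ whenever $M_{hi}=0$.

**Triangular core.** Take nodes $t_{\nu,i}$ for $1\le i<\nu\le p$. For all $1\le\nu,i\le p$, add the paths
$$\text{row }\nu:\quad s_2\to t_{\nu,\nu-1}\to\dots\to t_{\nu,1}\to z_{\nu+1},$$
$$\text{column }i:\quad e_i\to t_{p,i}\to\dots\to t_{i+1,i}\to o_i .$$
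Row 1 and column $p$ are single edges. Also add $z_{p+1}\to e_{i+1}$ for $1\le i\le p$.

**Linear core.** This core adapts the two-row selection gadget of Slivkins [9]. Take paths $r_0\to\dots\to r_p$ and $t_0\to\dots\to t_{p+1}$. Add $s_2\to t_0$ and $z_{p+1}\to r_0$. For $1\le i\le p$, add
$$e_i\to r_i\to t_i\to o_i,\qquad r_{i-1}\to t_{i+1},\qquad t_{i-1}\to z_{i+1},\qquad t_{p+1}\to e_{i+1}.$$

**Lemma 5.** With either core, and for $1\le\alpha,\delta\le p$, the pair $(o_\alpha,y_\delta)$ is linked if and only if $\alpha=\delta$.

*Proof.* Let $\alpha=\delta=k$. The path from $s_1$ begins
$$s_1,\ z_1,\dots,z_k,\ y_{k+1},\dots,y_{p+1},\ e_1,\dots,e_k .$$
It ends with column $k$ in the triangular core, and with $r_k,t_k,o_k$ in the linear core. In the triangular core, the path from $s_2$ follows row $k$ to $z_{k+1}$, runs to $z_{p+1}$, and ends with $e_{k+1},y_k$. In the linear core it is
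$$s_2,\ t_0,\dots,t_{k-1},\ z_{k+1},\dots,z_{p+1},\ r_0,\dots,r_{k-1},\ t_{k+1},\dots,t_{p+1},\ e_{k+1},\ y_k .$$
In both cases the two paths are disjoint.

Conversely, let $R:s_1\to o_\alpha$ and $B:s_2\to y_\delta$ be disjoint. No $o_i$ or $a_h$ is an interior node of either path. The first frame node of $B$ after $s_2$ is some $z_{\nu+1}$. In the linear core this holds because $t_\alpha\in R$ prevents $B$ from running directly to $t_{p+1}$.

Hence $R$ leaves the $z$-path at some $z_\mu$ with $\mu\le\nu$. It is then forced through $y_{\mu+1},\dots,y_{p+1},e_1$, and so $\delta\le\mu$. The path $B$ cannot step from $z_{\nu+1},\dots,z_p$ to the $y$-path, so it runs to $z_{p+1}$. Neither path can enter the $z$-path a second time, because all its remaining exits are occupied. In the linear core, $B$ must therefore continue through $r_0$ and leave the core through $t_{p+1}$.

The path $R$ leaves the $e$-path at some $e_i$. It cannot return to the $y$-path, whose only exit it has used. So it goes to $o_\alpha$ through the core, entering by column $i$ or at $r_i$.

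The path $B$ enters the $e$-path beyond $e_i$. It cannot return to the core, which has no usable exit left. So it takes an edge $e_{j+1}\to y_j$ with $i\le j\le\delta$. We have shown that
$$i\le j\le\delta\le\mu\le\nu .$$
It remains to prove $\nu\le\alpha\le i$, since then all these indices are equal.

*Triangular core.* The column index never increases along a path in the core, so $\alpha\le i$. Suppose that $\alpha<\nu$. Then $R$ visits every row from $p$ down to $\nu$. The path $B$ enters the core at some $t_{\nu',\nu'-1}$ with $\nu'\ge\nu$, and leaves it at $t_{\nu,1}$.

In each of the rows $\nu',\dots,\nu$, the two paths occupy disjoint intervals of columns. In row $\nu'$ the interval of $B$ is the higher one, since it contains the highest column. Both paths change rows without changing columns, so this order persists down to row $\nu$. But there $B$ occupies column 1, a contradiction.

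*Linear core.* The path $B$ contains $t_0,\dots,t_{\nu-1}$ and $R$ contains $t_\alpha$, so $\nu\le\alpha$. Later, $B$ follows $r_0,\dots,r_\lambda$ for some $\lambda$, enters the $t$-path at an index at most $\lambda+2$, and runs to $t_{p+1}$. Since it avoids $t_\alpha$, we have $\alpha\le\lambda+1$. Since it avoids $r_i$, we have $\lambda+1\le i$. ∎

**Proof of Theorem 2.** In both networks, $e_1$ reaches every node and every node reaches $e_1$. The node counts follow from the construction.

Delete $e_1$ and $z_{p+1}$, and in the linear core also $t_{p+1}$. Each of the following blocks is then acyclic, and every edge between blocks goes forwards:
$$s_2;\quad\text{the }e_i;\quad\text{the core};\quad\text{the }o_i;\quad\text{the }a_h;\quad s_1;\quad\text{the }z_i;\quad\text{the }y_i .$$
So the networks have two and three index nodes respectively.

Consider the modifications $(a_h,y_{j+1},y_j)$. The added edge $a_h\to y_{j+1}$ is new and goes forwards, so it preserves the index nodes. A path from $s_1$ that avoids $s_2$ can enter $a_h$ only from a node $o_i$ with $M_{hi}=0$. By Lemma 5, $(a_h,y_j)$ is therefore linked exactly when $M_{hj}=0$. By Lemma 2, the table is $M$. ∎

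## APPENDIX C

**Lemma 6.** Every $\Gamma$-free matrix $M$ of size $p\times p$ is a table of a network with one index node and at most $p^2+2p+3$ nodes. All modifications in the table have the same receiver $b$ and preserve the index node.

*Proof.* Create a node $t_{ij}$ for each entry $M_{ij}=1$. For each row $i$, run a path from $s_1$ through the nodes of that row, from right to left, to a new node $a_i$. For each column $j$, run a path from $s_2$ through the nodes of that column, from bottom to top, to a new node $d_j$. Add a node $b$ and the edges $d_j\to b$, $a_i\to s_1$, $b\to s_1$ and $s_1\to s_2$. The network is strongly connected. Every loop contains $s_1$, even after an edge $a_i\to b$ is added.

If $M_{ij}=0$, the paths of row $i$ and column $j$ are disjoint, so $(a_i,b,d_j)$ is not futile.

We claim that, for all weights, $\mathbf u$ is nonincreasing along each row path and nondecreasing along each column path. The value at $t_{ij}$ is an average of the values at its two predecessors. So it suffices to show that the value at its column predecessor is at most the value at its row predecessor. We use downward induction on $i+j$.

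If either predecessor is stubborn, the inequality follows from $0\le\mathbf u\le1$. Otherwise the predecessors are $t_{i'j}$ and $t_{ij'}$ with $i'>i$ and $j'>j$. As $M$ is $\Gamma$-free, the node $t_{i'j'}$ exists. Induction along row $i'$ and column $j'$ gives
$$u_{t_{i'j}}\le u_{t_{i'j'}}\le u_{t_{ij'}},$$
which proves the claim.

Hence $M_{ij}=1$ implies $u_{a_i}\le u_{t_{ij}}\le u_{d_j}$, and $(a_i,b,d_j)$ is futile by Lemma 1. ∎

**Proof of Theorem 3.** *Lower bounds.* We use the standard counting argument for labels [10]. In each of our constructions, a $p\times p$ table involves $2p+1$ nodes. Under a complete rule, their labels determine the table. So if $T$ different tables are realised on $n$ nodes, then $(2p+1)\ell\ge\log_2T$.

The networks can be padded to any larger size, by nodes $v$ with $s_1\to v\to s_1$ in Lemma 6 and by extra rows in Theorem 2. This gives the following bounds.

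| Index nodes | Construction | $p$ | $\log_2T$ | Bound on $\ell$ |
|---|---|---|---|---|
| 1 | Lemma 6 and [14] | $\Theta(\sqrt n)$ | $\Theta(p\log^2p)$ | $\Omega(\log^2n)$ |
| 2 | triangular core | $\Theta(\sqrt n)$ | $p^2$ | $\Omega(\sqrt n)$ |
| 3 | linear core | $\Theta(n)$ | $p^2$ | $\Omega(n)$ |

*Upper bounds.* By Lemma 2, a complete rule results if each node $a$ stores its name and the set $N_a=\{d:(a,d)\text{ is linked}\}$. In any network this takes $n+\lceil\log_2n\rceil$ bits.

With one index node, no 15 of the sets $N_a$ show all membership patterns, since that would give an exclusive family of size 15. By the Sauer–Shelah lemma, any $t$ of them cut $\mathcal V$ into $O(t^{14})$ cells. By [13], $\mathcal V$ can be ordered so that every $N_a$ is a union of $O(n^{13/14}\log n)$ intervals. Each node stores its position and the ends of its intervals, in $O(n^{13/14}\log^2n)$ bits.

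*Incomplete rules.* Apply the linear construction to a uniformly random $p\times p$ matrix $M$. Each labelling of the $2p+1$ nodes of the table determines a set of certified entries. A fixed set of $N$ entries contains only ones with probability $2^{-N}$.

There are $2^{(2p+1)\ell}$ labellings. So with probability at least $3/4$, no labelling certifies more than $(2p+1)\ell+1$ entries without certifying a zero. With probability at least $1/2$, the matrix has at least $p^2/2$ ones. Some matrix has both properties. ∎
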